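# The Efficiency Bound for Gaussian Matrix Autoregression with a Large Unknown Error Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix autoregressive model describes $mn$ time series with $m^2+n^2-1$ coefficients. Its error covariance is an $mn\times mn$ matrix, which cannot be estimated consistently when the sample size $T$ is comparable with $mn$. We determine what this costs. We assume Gaussian errors with a well-conditioned covariance, a zero initial value, and uniformly stable coefficients with non-vanishing signal per series. We let $mn/T\to y\in(0,\infty)$ with $\max(m,n)=o(\min(m,n)^2)$, and scale the Kullback–Leibler loss so that the classical efficiency bound is one.

Suppose first that, up to an unknown separable factor, the covariance has uniformly random eigenvectors. We find the local minimax risk, averaged over the eigenvectors, as an explicit functional of the Marchenko–Pastur density. An estimator that transforms the singular values of the residuals approaches it arbitrarily closely without knowing the spectrum. Unless the limiting spectrum is a point mass, this improves on separably weighted least squares for every $y$, even when $T<mn$.

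For nonrandom covariances, we show that as the permitted conditioning grows, the minimax risk tends to $1/(1-y)$ if $y<1$ and to infinity otherwise. When $y<1$, an extrapolated generalized least squares estimator attains this value.

## 1 Introduction

Efficient estimation of a system of equations with correlated errors is an old subject (Zellner, 1962; Parks, 1967). When the number of equations is fixed, one estimates the error covariance from the residuals, weights by its inverse, and loses nothing asymptotically. When the number of equations is comparable with the sample size, this method can perform badly, and Beck and Katz (1995) recommended returning to unweighted least squares. Later work restores efficiency by assuming structure, such as sparsity (Bai, Choi and Liao, 2021).

The difficulty is built into the matrix autoregressive model
$$X_t=AX_{t-1}B'+E_t$$
of Chen, Xiao and Yang (2021), in which $X_t$ is $m\times n$. The model is designed for data with too many series to fit a vector autoregression, so there are also too many series to estimate $\Sigma=\operatorname{Cov}(\operatorname{vec}E_t)$. Those authors studied least squares for a general $\Sigma$ and maximum likelihood for a separable one. In their second simulation setting they drew the eigenvectors of $\Sigma$ at random, and the two methods performed almost equally. This leaves open whether a substantially better method exists.

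Li and Xiao (2021) extended the limit theory to tensors and obtained convergence rates for growing dimensions. Xu, Sarkar, Khare and Michailidis (2026) obtained rates for regularized estimators under a separable covariance. We know of no efficiency bound for this model when $\Sigma$ is nonseparable and $mn/T$ does not vanish.

We give such a bound for Gaussian errors and $mn/T\to y\in(0,\infty)$, under the conditions of Section 2. Suppose that, up to a separable factor, $\Sigma$ has uniformly random eigenvectors and limiting spectral distribution $H$. Put $h_j=\int t^j\,dH(t)$, and let $g$ be the corresponding Marchenko–Pastur density. On a scale where the classical bound is one, the smallest attainable risk is
$$\Pi(y,H)=\frac{h_{-1}}{\mathcal I(y,H)},\qquad \mathcal I(y,H)=(1-y)^2\int\frac{g(x)}{x}\,dx+\frac{4\pi^2y^2}{3}\int x\,g(x)^3\,dx. \tag{1}$$
The first term is omitted when $y=1$.

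Separably weighted least squares has risk $h_1h_{-1}$. For $y<1$, a corrected feasible generalized least squares estimator has risk $1/(1-y)$. Both can exceed $\Pi$ by an arbitrarily large factor at the same time. Maximizing (1) over $H$ also solves the minimax problem for nonrandom $\Sigma$ as the permitted conditioning grows.

Several ingredients come from earlier work.

- The optimal function of the residual eigenvalues is Stein's (1986) rule for the precision matrix, whose limiting form was found by Ledoit and Péché (2011).
- The quantity $\mathcal I$ is a rectangular form of free Fisher information (Voiculescu, 1993; Benaych-Georges, 2009).
- Spectral preprocessing has been used for spiked matrices with rotationally invariant noise (Barbier, Camilli, Mondelli and Sáenz, 2023).
- Our estimator follows the one-step scheme of adaptive estimation (Bickel, 1982), and its score is fitted by score matching (Hyvärinen, 2005).
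- Inflation factors like $1/(1-y)$ occur in growth curve models (Rao, 1967).

Our contribution is a lower bound for all estimators of $(A,B)$, together with its attainment, in a model whose regressors are themselves functions of the errors. Two observations drive the proofs. In the singular bases of the error matrix, the lagged regressors have nearly the second moments of white noise, apart from a negligible set of parameter directions. Also, the finite-sample Bayes weights are monotone in the sample eigenvalues, which forces the Fisher information to converge.

Section 2 describes the model and interprets (1). Section 3 defines the estimators, and Section 4 states the main theorems. Section 5 works out an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Matrix Autoregression with a Large Error Covariance

Put $D=mn$, $p=m^2+n^2-1$ and $x_t=\operatorname{vec}X_t$. We observe
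$$x_t=\Phi x_{t-1}+e_t,\quad 1\le t\le T,\qquad \Phi=B\otimes A,\quad x_0=0. \tag{2}$$
Given $\Sigma$, the $e_t$ are independent $N(0,\Sigma)$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

Fix $r\in(0,1)$, and for $\kappa\ge1$ define
$$\Theta_\kappa=\{\Phi=B\otimes A:\ \|\Phi^j\|\le\kappa r^j\text{ for all }j\ge0,\ \ \|\Phi\|_F^2\ge D/\kappa\},$$
$$\mathcal S_\kappa=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
The following condition is assumed throughout.

**(Condition D.)** $m,n,T\to\infty$, $D/T\to y\in(0,\infty)$, and $\max(m,n)=o(\min(m,n)^2)$.

The next condition is used only where stated.

**(Condition H.)** $\Sigma=KQ\Lambda Q'K$. Here $K=K_c\otimes K_r\in\mathcal S_\kappa$ is nonrandom, $\Lambda\in\mathcal S_\kappa$ is a nonrandom diagonal matrix whose spectral distribution converges to $H$, and $Q$ is Haar distributed on the orthogonal group.

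Under Condition H, all expectations include the average over $Q$. Taking $\Lambda=I$ gives the separable model. Taking $K=I$ gives the second simulation setting of Chen, Xiao and Yang, except that our eigenvalues stay away from zero and infinity. The factorization parallels the separable and core parts of Hoff, McCormack and Zhang (2023).

An *estimator* is a measurable function of the data of the form $\hat\Phi=\hat B\otimes\hat A$. With $\Gamma=\sum_{j\ge0}\Phi^j\Sigma\Phi'^j$, its loss is
$$L(\hat\Phi)=\frac Tp\,\ell(\hat\Phi-\Phi,\hat\Phi-\Phi),\qquad \ell(\Delta_1,\Delta_2)=\operatorname{tr}(\Sigma^{-1}\Delta_1\Gamma\Delta_2').$$
This is $2T/p$ times the stationary one-step Kullback–Leibler divergence. In fixed dimensions an efficient estimator has $pL\Rightarrow\chi^2_p$, so the classical benchmark is one.

### 2.1 Interpretation of the bound

Let $\mu$ be the limiting spectral distribution of the sample covariance of $T$ independent $N(0,\Lambda)$ vectors. It has mass $(1-1/y)_+$ at zero and a continuous density $g$ on $(0,\infty)$ (Silverstein, 1995; Silverstein and Choi, 1995). This is the density in (1).

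Take $K=I$. If $\Sigma$ were known, the score of the error $e_t$ would be $\Sigma^{-1}e_t$, with information $h_{-1}$ per coordinate in the limit. When the eigenvectors are unknown, the score is $\mathbb E(\Sigma^{-1}\mid e_1,\dots,e_T)\,e_t$. We shall show that its information per coordinate converges to $\mathcal I$.

**Proposition 1.** *Let $H$ have compact support in $(0,\infty)$.*

1. *$\Pi(y,H)$ is nondecreasing in $y$. It tends to $1$ as $y\to0$ and to $h_1h_{-1}$ as $y\to\infty$.*
2. *If $H$ is a point mass, then $\Pi=1$. Otherwise $1<\Pi<h_1h_{-1}$ for every $y$.*
3. *If $y<1$, then $\Pi(y,H)<1/(1-y)$ and $\sup_H\Pi(y,H)=1/(1-y)$. If $y\ge1$, the supremum is infinite.*

## 3 Estimation

### 3.1 Least squares and a correction step

Define
$$\mathcal Y=T^{-1/2}[x_1,\dots,x_T],\qquad \mathcal X=T^{-1/2}[x_0,\dots,x_{T-1}],\qquad Z=T^{-1/2}[e_1,\dots,e_T].$$
The least squares estimator (LSE) $\hat\Phi_0=\hat B_0\otimes\hat A_0$ minimizes $\|\mathcal Y-\Phi\mathcal X\|_F$ over Kronecker products with $\|\Phi\|\le2\kappa$. Its residual matrix is $R=\mathcal Y-\hat\Phi_0\mathcal X$.

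The tangent space of the model at $\Phi=B\otimes A$ is
$$\mathcal T_\Phi=\{B\otimes\dot A+\dot B\otimes A:\ \langle\dot B,B\rangle=0\}.$$
Given a positive definite weight $W$ and a $D\times T$ working residual $P$, solve the linear least squares problem
$$\hat\Delta=\arg\min_{\Delta\in\mathcal T_{\hat\Phi_0}}\|W^{1/2}(P-\Delta\mathcal X)\|_F^2. \tag{3}$$
Write $\hat\Delta=\hat B_0\otimes\dot A+\dot B\otimes\hat A_0$ with $\langle\dot B,\hat B_0\rangle=0$, and return $(\hat B_0+\dot B)\otimes(\hat A_0+\dot A)$. If any quantity is undefined, or the result has Frobenius norm above $2\kappa\sqrt D$, return $\hat\Phi_0$.

### 3.2 Spectrally transformed residuals

Let $\hat E_t=X_t-\hat A_0X_{t-1}\hat B_0'$. We first remove the separable factor by setting
$$\hat\Sigma_r=\frac1{nT}\sum_t\hat E_t\hat E_t',\quad \hat\Sigma_c=\frac1{mT}\sum_t\hat E_t'\hat E_t,\quad \hat K=(\hat\Sigma_c\otimes\hat\Sigma_r)^{1/2},\quad \hat R=\hat K^{-1}R.$$
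For a smooth function $f$, define
$$a(f)=\int xf(x)^2d\mu,\qquad b(f)=(1-y)\int f\,d\mu+y\iint\frac{xf(x)-uf(u)}{x-u}\,d\mu(x)\,d\mu(u). \tag{4}$$
On the diagonal the quotient is read as a derivative. Define $\hat a$ and $\hat b$ by replacing $y$ with $D/T$ and $\mu$ with the spectral distribution of $\hat R\hat R'$.

Let $\hat f$ maximize $2\hat b(f)-\hat a(f)$ over polynomials of degree at most $k$. With $\hat\mu_j=D^{-1}\operatorname{tr}(\hat R\hat R')^j$, its coefficients $c_0,\dots,c_k$ solve
$$\sum_{i=0}^k\hat\mu_{i+j+1}c_i=\hat\mu_j+\frac DT\sum_{i=0}^{j-1}\hat\mu_i\hat\mu_{j-i},\qquad 0\le j\le k.$$
The *spectral estimator* $\hat\Phi^{(k)}$ is the step (3) with
$$W=\hat K^{-2},\qquad P=\hat K\,\hat f(\hat R\hat R')\hat R\,/\,\hat b(\hat f).$$
It is unchanged if $\hat K$ is multiplied by a positive scalar. For $k=0$ we have $P=R$, so $\hat\Phi^{(0)}$ is one step of least squares with an estimated separable weight.

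### 3.3 Extrapolated generalized least squares

When $T>D$, let $\hat\Phi^{G}$ be the step (3) with
$$W=(RR')^{-1},\qquad P=\frac{T}{T-D}\,R.$$
This is the usual feasible generalized least squares step, lengthened by the factor $T/(T-D)$. The factor compensates for the dependence of the weight on $\hat\Phi_0$.

## 4 Asymptotics and Efficiency

We begin with the lower bound. It applies even to estimators that know $K$ and $\Lambda$.

**Theorem 2.** *Assume Conditions D and H, and let $\Phi_0\in\Theta_\kappa$ be any sequence. Let $\mathcal N_M$ be the set of Kronecker products $\Phi$ with $\|\Phi-\Phi_0\|_F\le M\sqrt{p/T}$. Then*
$$\lim_{M\to\infty}\ \liminf_{T\to\infty}\ \inf_{\hat\Phi}\ \sup_{\Phi\in\mathcal N_M}\mathbb E\,L(\hat\Phi)\ \ge\ \Pi(y,H).$$

For the upper bound, let $\mathcal I_k$ be the maximum of $2b(f)-a(f)$ over polynomials of degree at most $k$.

**Theorem 3.** *Assume Conditions D and H. For each fixed $k$, uniformly over $\Phi\in\Theta_\kappa$ and $K$,*
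$$\mathbb E\,L(\hat\Phi^{(k)})\to h_{-1}/\mathcal I_k.$$
*Here $\mathcal I_0=1/h_1$, and $\mathcal I_k\uparrow\mathcal I(y,H)$ as $k\to\infty$, uniformly over $H$ supported in $[\kappa^{-1},\kappa]$. If $K=I$, then also $\mathbb E\,L(\hat\Phi_0)\to h_1h_{-1}$.*

The neighborhoods in Theorem 2 eventually lie in a class $\Theta$ with slightly larger $\kappa$ and $r$. Hence $\Pi(y,H)$ is the exact local asymptotic minimax risk. By Proposition 1, if $H$ is not a point mass, then no estimator reaches the classical bound, while separable weighting can be strictly improved. For $K=I$, the separably weighted step and the LSE have the same limiting risk.

The last theorem puts no distribution on $\Sigma$. Define
$$\mathcal R_\kappa=\inf_{\hat\Phi}\ \sup_{\Phi\in\Theta_\kappa,\ \Sigma\in\mathcal S_\kappa}\mathbb E\,L(\hat\Phi).$$

**Theorem 4.** *Assume Condition D.*

1. *If $y<1$, then for each $\kappa$, $\mathbb E\,L(\hat\Phi^G)\to1/(1-y)$ uniformly over $\Phi\in\Theta_\kappa$ and $\Sigma\in\mathcal S_\kappa$.*
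2. *As $\kappa\to\infty$, both $\liminf_T\mathcal R_\kappa$ and $\limsup_T\mathcal R_\kappa$ tend to $1/(1-y)$ if $y<1$, and to infinity if $y\ge1$.*

In this worst-case sense, an unknown covariance reduces the sample size from $T$ to $T-mn$.

## 5 An Example

**Corollary 5.** *Let $H$ be the distribution of $1/u$, where $u$ follows the standard Marchenko–Pastur law with ratio $z\in(0,1)$. Then $h_1h_{-1}=1/(1-z)$ and*
$$\Pi(y,H)=\Big(1-\frac{yz}{y+z}\Big)^{-1}.$$

The table gives the limiting risks computed from these formulas.

| $y$ | $z$ | Separable weight $\hat\Phi^{(0)}$ | $\hat\Phi^G$ | Bound $\Pi$ |
|---|---|---|---|---|
| 0.2 | 0.5 | 2 | 1.25 | 1.17 |
| 0.5 | 0.8 | 5 | 2 | 1.44 |
| 0.9 | 0.9 | 10 | 10 | 1.82 |
| 2 | 0.9 | 10 | undefined | 2.64 |

As $y=z\uparrow1$, the first two risks diverge while $\Pi$ stays below 2.

## 6 Conclusion

When the number of series is proportional to the sample size, the residuals do not determine the error covariance. Under Condition H they still carry information about it, which (1) measures and the spectral estimator recovers.

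The results have several limits. The proofs use normality and the zero initial value. The risk in Theorem 3 is an average over eigenvectors, whereas Theorem 4 holds for each covariance. Our estimators start from a global constrained least squares solution, whose computation we have not analyzed. We have not found the risks of the projection estimator or the fully iterated separable maximum likelihood estimator, although Theorem 2 applies to both. Limit distributions for individual coefficients also remain open.

# Appendix: Proofs of the Theorems

## A.1 Basics

Put $\eta=\sqrt{p/T}$ and $\omega=\min(m,n)^{-1/2}$. Since $p\ge D$, Condition D gives
$$\eta\ge c,\qquad\omega\eta\to0,\qquad\eta^2/\sqrt D\le\omega^2\eta^2\to0.$$
Constants $c,C$ may depend on $\kappa,r,y$ and on a fixed polynomial or neighborhood size. All $o(\cdot)$ terms are bounded by nonrandom sequences, uniformly in the parameters. "With high probability" means with probability at least $1-Ce^{-cD}$.

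A space of $D\times D$ matrices is called *flat* if it has dimension $p$ and its elements satisfy $\|\Delta\|\le C\omega\|\Delta\|_F$.

Let $|M|_\otimes$ be the supremum of $\langle M,\Delta\rangle$ over Kronecker products $\Delta$ of unit Frobenius norm. The rearrangement $B\otimes A\mapsto\operatorname{vec}(A)\operatorname{vec}(B)'$ turns this into a spectral norm. Hence
$$|\langle M,\Delta\rangle|\le2|M|_\otimes\|\Delta\|_F\quad\text{if $\Delta$ is a sum of at most four Kronecker products.} \tag{5}$$

**Lemma 6.** *Let $\Phi=B\otimes A$ satisfy $\|\Phi\|\le C$ and $\|\Phi\|_F^2\ge cD$. Then $\mathcal T_\Phi$ is flat. Let $\mathcal P_\Phi$ be the orthogonal projection onto it. If $\tilde\Phi$ is a Kronecker product with $\|\tilde\Phi-\Phi\|_F\le C\eta$, then*
$$\|(I-\mathcal P_\Phi)(\tilde\Phi-\Phi)\|_F=o(1),\qquad\|\mathcal P_{\tilde\Phi}-\mathcal P_\Phi\|=o(1),\qquad\|\tilde\Phi-\Phi\|=o(1).$$
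*For $\Delta_i=B\otimes\dot A_i+\dot B_i\otimes A\in\mathcal T_\Phi$, we have $\|\dot B_1\otimes\dot A_2\|_F\le C\|\Delta_1\|_F\|\Delta_2\|_F/\sqrt D$.*

*Proof.* The ratios $\|A\|_F^2/(m\|A\|^2)$ and $\|B\|_F^2/(n\|B\|^2)$ are at most one, and their product is bounded below. So each is bounded below. The two summands of a tangent vector are orthogonal, which gives flatness and the last assertion.

After rearrangement, $\Phi=\sigma uv'$ and $\tilde\Phi=\tilde\sigma\tilde u\tilde v'$, with unit vectors and $\sigma,\tilde\sigma\asymp\sqrt D$. Both $(I-uu')\tilde u$ and $(I-vv')\tilde v$ have norm $O(\eta/\sqrt D)$, and $I-\mathcal P_\Phi$ acts by $M\mapsto(I-uu')M(I-vv')$. The first two displayed quantities are therefore $O(\eta^2/\sqrt D)$ and $O(\eta/\sqrt D)$. By flatness, the third is $O(\omega\eta+\eta^2/\sqrt D)$. ∎

In the rest of this subsection $\Sigma=Q\Lambda Q'$, and $\Phi$ is any matrix whose powers decay at a fixed geometric rate. It need not be a Kronecker product. Write $Z=Q\Lambda^{1/2}G/\sqrt T$, with $G$ standard Gaussian and independent of $Q$. Let $J$ be the $T\times T$ matrix with ones on the superdiagonal and zeros elsewhere. Then
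$$\mathcal X=\sum_{j\ge0}\Phi^jZJ^{j+1}. \tag{6}$$

Let $\mathcal G$ be the event that $\|Z\|\le C$ and, if $y<1$, that $ZZ'\succeq cI$. The standard bounds for Gaussian singular values show that $\mathcal G$ has high probability. They also show that each moment of $\|Z\|$ is bounded.

**Lemma 7.** *Let $Q$ be Haar distributed or fixed. Let $\xi$ be a bilinear form, depending on $(Q,G)$, on two fixed Euclidean spaces of dimension at most $p$. Suppose that for unit arguments, on $\mathcal G$, it is bounded by $CD$ and is $L_0$-Lipschitz in $(Q,G/\sqrt T)$ for the Frobenius distance. Then with high probability*
$$\sup_{\|u\|=\|v\|=1}\big|\xi(u,v)-\mathbb E\{\xi(u,v)1_{\mathcal G}\}\big|\le CL_0\eta+Ce^{-cD}.$$

*Proof.* Extend $\xi(u,v)$ from $\mathcal G$ with the same bound and Lipschitz constant. The mean of the extension is within $Ce^{-cD}$ of $\mathbb E\{\xi(u,v)1_{\mathcal G}\}$.

A Haar $Q$ may be taken in $SO(D)$ without changing the law of $(\Sigma,Z)$. Concentration for Gaussian measure and for $SO(D)$ (Meckes, 2019, Chapter 5) bounds the probability of a deviation $t$ by $C\exp(-cDt^2/L_0^2)$. Take $t=CL_0\eta$ and a union bound over two $1/4$-nets, each with at most $9^p$ points. ∎

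On $\mathcal G$, the matrices $Z$, $\mathcal X$, $\Sigma^{\pm1}$, $\Gamma$ and, for $y<1$, $(ZZ')^{-1}$ have bounded spectral norms and bounded Lipschitz constants. So do their transposes and products. If $F_1,F_2$ are such products, Lemma 7 applies

- to $\operatorname{tr}\{F_1(B\otimes A)\}$, as a form in $(A,B)$, with $L_0=C$;
- to $\operatorname{tr}(F_1\Delta_1F_2\Delta_2)$ on flat spaces, with $L_0=C\omega$, also when either argument is transposed.

The deviation is $O(\eta)$ in the first case and $o(1)$ in the second.

Define
$$\langle\Delta_1,\Delta_2\rangle_\Phi=\sum_{j\ge0}\langle\Delta_1\Phi^j,\Delta_2\Phi^j\rangle,\qquad\chi(\Delta)^2=\frac1D\sum_{j\ge0}\{\operatorname{tr}(\Delta\Phi^j)\}^2.$$
Then $\|\Delta\|_F\le\|\Delta\|_\Phi\le C\|\Delta\|_F$. The quadratic form $\chi^2$ has trace $D^{-1}\sum_j\|\Phi^j\|_F^2\le C$, so it is small in most directions.

When $Q$ is Haar, $Z$ is orthogonally invariant on both sides. We may then write $Z=USV'$, where $S$ is rectangular diagonal, $U$ and $V$ are Haar, and the three factors are independent.

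**Lemma 8.** *Let $Q$ be Haar, let $\Delta$ be nonrandom, and put $M=U'\Delta\mathcal XV$. Then $\mathbb E(M\mid U,S)=0$. For every $D\times T$ matrix $P$,*
$$\Big|DT\,\mathbb E(\langle P,M\rangle^2\mid S)-\frac{\|S\|_F^2}{D}\|\Delta\|_\Phi^2\|P\|_F^2\Big|\le C\|S\|^2\Big\{\frac{\|\Delta\|_F^2}{D}+\chi(\Delta)^2\Big\}\|P\|_F^2.$$

*Proof.* For a Haar orthogonal matrix $O$ of order $d$, invariance gives
$$\mathbb E\{(O'M_1O)_{ij}(O'M_2O)_{kl}\}=\alpha_1\delta_{ik}\delta_{jl}+\alpha_2\delta_{il}\delta_{jk}+\alpha_3\delta_{ij}\delta_{kl}. \tag{7}$$
Put $s_1=\operatorname{tr}(M_1M_2')$, $s_2=\operatorname{tr}(M_1M_2)$ and $s_3=\operatorname{tr}M_1\operatorname{tr}M_2$. Contracting the indices in the three possible ways yields
$$\alpha_i=\frac{(d+2)s_i-(s_1+s_2+s_3)}{d(d-1)(d+2)}.$$

By (6), $M=\sum_jF_jSN_j$, where $F_j=U'\Delta\Phi^jU$ and $N_j=V'J^{j+1}V$. Positive powers of $J$ have zero trace, and distinct powers are orthogonal. Thus $\mathbb EN_j=0$, and by (7) the entries of $N_j$ and $N_k$ are uncorrelated for $j\ne k$.

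For a single $N_j$, call the coefficients in (7) $\beta_1,\beta_2,\beta_3$. They satisfy
$$T\beta_1=1+O\{(j+1)/T\},\qquad|\beta_1|\le C/T,\qquad\beta_2=\beta_3=O(T^{-2}).$$
For $F_j$ we have $s_1=\|\Delta\Phi^j\|_F^2$, $|s_2|\le s_1$ and $s_3=\{\operatorname{tr}(\Delta\Phi^j)\}^2$. Hence
$$D^2\alpha_1=s_1+O\{(s_1+s_3)/D\},\qquad\sum_i|\alpha_i|\le C(s_1+s_3)/D^2.$$

Averaging over $U$ gives
$$\mathbb E_U\langle P,F_jSN_j\rangle^2=\alpha_1\|PN_j'S'\|_F^2+\alpha_2\operatorname{tr}\{(PN_j'S')^2\}+\alpha_3\{\operatorname{tr}(PN_j'S')\}^2.$$
Put $P_1=S'P$. By (7), the first quantity on the right has mean
$$\beta_1\|P\|_F^2\|S\|_F^2+2\beta_2\operatorname{tr}(P'PS'S).$$
Each of the other two has mean
$$\beta_1\|P_1\|_F^2+\beta_2\{\operatorname{tr}(P_1^2)+(\operatorname{tr}P_1)^2\}=O(\|S\|^2\|P\|_F^2/T).$$
Multiply by $DT$ and sum over $j$, using $D\asymp T$ and the geometric decay of $s_1$. ∎

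Let $f$ be a fixed polynomial. When $y<1$ and $\Lambda=I$, we also allow $f(x)=1/x$. Put $\Psi(Z)=f(ZZ')Z$, and let $\dot\Psi$ be its derivative at $Z$. It is a symmetric operator because $\Psi$ is a gradient. Direct differentiation gives
$$\operatorname{tr}\dot\Psi=\begin{cases}\sum_{i=0}^j\operatorname{tr}(ZZ')^i\,\operatorname{tr}(Z'Z)^{j-i}+j\operatorname{tr}(ZZ')^j,&f(x)=x^j,\\[2pt] (T-D-1)\operatorname{tr}(ZZ')^{-1},&f(x)=1/x.\end{cases} \tag{8}$$
Hence $\operatorname{tr}\dot\Psi/(DT)\to b(f)$ in probability. For $f(x)=1/x$ and $\Lambda=I$, we have $b(f)=1$ and $a(f)=\int f\,d\mu=1/(1-y)$.

**Lemma 9.** *Let $Q$ be Haar, and let $\mathcal T,\mathcal T'$ be nonrandom flat spaces. There is a sequence $\delta_T\to0$ such that, with $\epsilon(\Delta)=\delta_T\|\Delta\|_F+\chi(\Delta)$,*
$$T\,\mathbb E\{\langle\Psi(Z),\Delta\mathcal X\rangle^21_{\mathcal G}\}=a(f)h_1\|\Delta\|_\Phi^2+O(\epsilon(\Delta)^2). \tag{9}$$
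*With high probability, for all $\Delta_1,\Delta\in\mathcal T$ with $\|\Delta\|_F=1$ and all $N\in\mathcal T'$,*
$$\langle\dot\Psi[\Delta_1\mathcal X],\Delta\mathcal X\rangle=b(f)h_1\langle\Delta_1,\Delta\rangle_\Phi+O(\epsilon(\Delta_1)), \tag{10}$$
$$\langle f(ZZ')\Delta_1\mathcal X,\Delta\mathcal X\rangle=\Big(\int f\,d\mu\Big)h_1\langle\Delta_1,\Delta\rangle_\Phi+O(\epsilon(\Delta_1)), \tag{11}$$
$$\ell(\Delta_1,\Delta)=h_1h_{-1}\langle\Delta_1,\Delta\rangle_\Phi+O(\epsilon(\Delta_1)), \tag{12}$$
$$\langle\dot\Psi[NZ],\Delta\mathcal X\rangle=o(1)\|N\|_F. \tag{13}$$

*Proof.* We have $\Psi(Z)=U\Psi(S)V'$, and $\mathcal G$ depends only on $S$. Also $\|\Psi(S)\|_F^2/D\to a(f)$ and $\|S\|_F^2/D\to h_1$, boundedly on $\mathcal G$. Lemma 8 with $P=\Psi(S)$ gives (9).

By Lemma 7, it suffices to prove (10)–(13) for the means on $\mathcal G$. For $\Delta_1=\Delta$, the left sides of (10) and (11) have the form $\langle\mathcal A(S)M,M\rangle$, where the operator $\mathcal A(S)$ is bounded on $\mathcal G$. By Lemma 8, their conditional mean is
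$$\frac{\operatorname{tr}\mathcal A(S)}{DT}\,\frac{\|S\|_F^2}{D}\,\|\Delta\|_\Phi^2+O\{\|\Delta\|_F^2/D+\chi(\Delta)^2\}.$$
The normalized traces converge to $b(f)$ and $\int f\,d\mu$, respectively.

For (12), write
$$\ell(\Delta,\Delta)=\sum_j\sum_{i,k}(Q'\Delta\Phi^jQ)_{ik}^2\,\Lambda_{kk}/\Lambda_{ii}.$$
By (7), the $j$th term has mean $\alpha_1\operatorname{tr}\Lambda\operatorname{tr}\Lambda^{-1}+(\alpha_2+\alpha_3)D$.

In all three cases, the error in the mean is therefore a symmetric bilinear form bounded on the diagonal by $C\{\delta_T^2\|\Delta\|_F^2+\chi(\Delta)^2\}$. Polarization gives (10)–(12).

Finally, $U'\dot\Psi[NZ]V$ depends only on $(U,S)$. By Lemma 8, the form in (13) has mean zero. ∎

## A.2 Proof of Proposition 1

We use the following results of Silverstein and Choi (1995). The Stieltjes transform of $(1-y)\delta_0+y\mu$ has a continuous boundary value $v(x)$ for $x>0$, and $\operatorname{Im}v=\pi yg$. Wherever $g(x)>0$,
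$$x=-\frac1v+y\int\frac{t}{1+tv}\,dH(t). \tag{14}$$
Taking imaginary and real parts gives
$$1=y\int\frac{t^2|v|^2}{|1+tv|^2}\,dH,\qquad x=y\int\frac{t}{|1+tv|^2}\,dH. \tag{15}$$
Thus $x|v|^2$ is an average of $1/t$, and $g(x)\le C/\sqrt x$. The Gaussian singular value bounds show that $g$ vanishes outside $[(1-\sqrt y)^2/\kappa,\ \kappa(1+\sqrt y)^2]$.

Let $\tilde g(x)=\mathrm{p.v.}\int g(u)(x-u)^{-1}du$, and define
$$w(x)=\frac{y-1}{x}-2\operatorname{Re}v(x)=\frac{|1-y|}{x}+2y\tilde g(x). \tag{16}$$
The function $q(s)=|s|g(s^2)$ is bounded with compact support, and its corresponding transform is $\tilde q(s)=s\tilde g(s^2)$. So the usual identities for the Hilbert transform apply, even when $y=1$.

Separating the atom at zero in (4), and using antisymmetry of the transform, we obtain
$$b(f)=|1-y|\int fg\,dx+2y\int xf\tilde gg\,dx=\int xfw\,d\mu. \tag{17}$$
The identity $\int\tilde q^2q=(\pi^2/3)\int q^3$ (see Voiculescu, 1993) becomes $\int x\tilde g^2g=(\pi^2/3)\int xg^3$. Also $\int\tilde gg=0$ when $y\ne1$. Expanding the square of (16) therefore gives
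$$\mathcal I(y,H)=\int xw^2\,d\mu. \tag{18}$$

**Lemma 10.** *Let $\Sigma=Q\Lambda Q'$ with $Q$ Haar, and let $D/T\to y$. Put $\Omega=\mathbb E(\Sigma^{-1}\mid Z)$ and $I_T=\|\Omega Z\|_F^2/D$. Then $\Omega=w_T(ZZ')$ for a nonincreasing function $w_T$, determined by $S$, with values in $[\kappa^{-1},\kappa]$. Moreover, $I_T\to\mathcal I$ in probability and in every moment, and $w$ agrees $x\,d\mu$-almost everywhere with a function of the same kind.*

*Proof.* The marginal density of $Z$ is proportional to $\exp\varphi(ZZ')$, where
$$\varphi(F)=\log\mathbb E_Q\exp\{-\tfrac T2\operatorname{tr}(\Sigma^{-1}F)\},\qquad\nabla\varphi(ZZ')=-\tfrac T2\Omega.$$
The function $\varphi$ is convex and invariant under orthogonal conjugation. Invariance under sign changes shows that its gradient at a diagonal matrix is diagonal.

Let $\lambda_i$ be the eigenvalues of $ZZ'$, and let $w_i$ be the corresponding eigenvalues of $\Omega$. Apply monotonicity of the gradient to $\operatorname{diag}(\lambda)$ and the same matrix with two entries exchanged. This gives $(\lambda_i-\lambda_j)(w_i-w_j)\le0$. By symmetry, $w_i=w_j$ when $\lambda_i=\lambda_j$. Since $\Omega\in\mathcal S_\kappa$, the first assertion follows.

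For a polynomial $f$, put $\xi_f=D^{-1}\langle\Sigma^{-1}Z,f(ZZ')Z\rangle$. Its law given $Q$ does not depend on $Q$. Gaussian integration by parts and (8) give
$$\mathbb E\xi_f=\mathbb E\operatorname{tr}\dot\Psi/(DT)\to b(f).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\xi_f=O(1/(DT))$. Let $\mu_T$ be the spectral distribution of $ZZ'$. Conditioning on $Z$ yields
$$\int xfw_T\,d\mu_T\to b(f)\quad\text{in }L^2. \tag{19}$$

Every subsequence has a further subsequence along which, almost surely, $\mu_T\Rightarrow\mu$, the supports stay bounded, and (19) holds for all monomials. Fix such an outcome. By Helly's theorem, any subsequence of $w_T$ has a further subsequence converging to a monotone function $w_*$ at its continuity points.

Since $\mu$ has no atoms in $(0,\infty)$, along this subsequence
$$\int xfw_T^j\,d\mu_T\to\int xfw_*^j\,d\mu,\qquad j=1,2.$$
With $j=1$, equations (17) and (19) and the density of polynomials show that $w_*=w$ almost everywhere for $x\,d\mu$. With $j=2$ and $f=1$, equation (18) gives $I_T\to\mathcal I$. Convergence of moments follows from $I_T\le\kappa^2\|Z\|^2$. ∎

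*Proof of Proposition 1.* For $y<1$, the Marchenko–Pastur equation at zero gives $\int x^{-1}d\mu=h_{-1}/(1-y)$. Hence
$$\mathcal I=(1-y)h_{-1}+\tfrac43\int x(\operatorname{Im}v)^2\,d\mu>(1-y)h_{-1}. \tag{20}$$
For every $y$, Lemma 10 gives
$$h_{-1}-\mathcal I=\lim D^{-1}\mathbb E\|(\Sigma^{-1}-\Omega)Z\|_F^2\ge0. \tag{21}$$

*Part 1.* By exchangeability,
$$\mathbb EI_T=D^{-1}\mathbb E\|\mathbb E(\Sigma^{-1}e_1\mid e_1,\dots,e_T)\|^2.$$
For fixed $D$ this is nondecreasing in $T$, so $\mathcal I$ is nonincreasing in $y$. The limit as $y\to0$ follows from (20) and (21).

As $y\to\infty$, the bound $|v|^2\le\kappa/x$ shows that $v\to0$ uniformly on $\{g>0\}$. There (15) gives $x/y\to h_1$, and (16) gives $w\to1/h_1$. Since $\int x\,d\mu=h_1$, we obtain $\mathcal I\to1/h_1$.

*Part 2.* By (17), $\int xw\,d\mu=b(1)=1$. The Cauchy–Schwarz inequality gives $\mathcal I\ge1/h_1$, with equality only if $w=1/h_1$. Together with (21), this settles the case of a point mass. If $w=1/h_1$, then (17) with $f(x)=x$ reads $(1+y)h_1=(h_2+yh_1^2)/h_1$. This forces $h_2=h_1^2$.

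Suppose next that $\mathcal I=h_{-1}$, and put $F=w_T(Z'Z)$. By (21), $\Sigma^{-1}Z-ZF$ has Frobenius norm $o_P(\sqrt D)$. Multiplying by $\Sigma$ and $F^{-1}$ shows the same for $\Sigma Z-ZF^{-1}$. Since $F$ commutes with $Z'Z$,
$$D^{-1}\operatorname{tr}(Z'\Sigma^{-1}Z\,Z'\Sigma Z)-D^{-1}\operatorname{tr}(Z'Z)^2\to0.$$
By Gaussian fourth moments, the two terms converge to $h_2+yh_2$ and $h_2+yh_1^2$. Again $h_2=h_1^2$, so $H$ is a point mass.

*Part 3.* Let $y<1$. The strict inequality is (20). For small $\varepsilon$, take $H=\varepsilon\delta_1+(1-\varepsilon)\delta_{1/\varepsilon^2}$. On $\{g>0\}$, (15) gives
$$x|v|^2\le1,\qquad x|v|^2\le\frac{y\varepsilon|v|^2}{|1+v|^2}+\varepsilon^2.$$
Since $\operatorname{Im}v\le\min(|v|,|1+v|)$, we have $x(\operatorname{Im}v)^2\le y\varepsilon+\varepsilon^2$ throughout. For $x\ge1/\varepsilon$ we have $|v|^2\le\varepsilon\le1/4$, and hence $x(\operatorname{Im}v)^2\le(4y+1)\varepsilon^2$.

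Compress $ZZ'$ to the eigenspace of the large eigenvalue of $\Sigma$. Interlacing shows that $\mu$ puts mass at least $1-\varepsilon$ on $[(1-\sqrt y)^2/\varepsilon^2,\infty)$. The integral in (20) is therefore $O(\varepsilon^2)$, while $h_{-1}\ge\varepsilon$. Thus $\Pi\to1/(1-y)$ as $\varepsilon\to0$. The case $y\ge1$ follows by monotonicity in $y$. ∎

## A.3 Proof of Theorem 2

Replacing $x_t$ by $K^{-1}x_t$ preserves the model and the loss, and changes $\kappa$ and $M$ by bounded factors. We may therefore take $K=I$.

*A submodel.* Give $\mathcal T=\mathcal T_{\Phi_0}$ the inner product $\langle\cdot,\cdot\rangle_{\Phi_0}$. Let $\mathcal T_1$ be spanned by the eigenvectors of $\chi^2$ with eigenvalues at most $p^{-1/2}$. Because $\chi^2$ has bounded trace, $\mathcal T_1$ has dimension $p_1\ge p-C\sqrt p$. Let $\Delta_1,\dots,\Delta_{p_1}$ be an orthonormal basis of it.

For $\theta\in[-M/\sqrt T,M/\sqrt T]^{p_1}$, write $\sum_i\theta_i\Delta_i=B_0\otimes\dot A+\dot B\otimes A_0$ and put
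$$\Phi_\theta=(B_0+\dot B)\otimes(A_0+\dot A).$$
Since $\|\theta\|\le M\eta$, Lemma 6 gives, in Frobenius norm,
$$\Phi_\theta=\Phi_0+\sum_i\theta_i\Delta_i+o(1),\qquad\partial_i\Phi_\theta=\Delta_i+o(1).$$
Thus $\Phi_\theta\in\mathcal N_{2M}$ eventually, and $\|\Phi_\theta-\Phi_0\|=o(1)$.

Expanding the power shows that $\|\Phi_\theta^j\|\le\kappa(r+\kappa\|\Phi_\theta-\Phi_0\|)^j$. Telescoping then gives $\sum_j\|\Phi_\theta^j-\Phi_0^j\|=o(1)$. Consequently the forms $\|\cdot\|_\Phi^2$, $\chi^2$ and $\ell$ at $\Phi_\theta$ differ from those at $\Phi_0$ by $o(1)\|\cdot\|_F^2$.

*The information.* The map from observations to errors has unit Jacobian. After averaging over $Q$, the likelihood is proportional to $\exp\varphi(Z_\theta Z_\theta')$, where $Z_\theta=\mathcal Y-\Phi_\theta\mathcal X$. The score for $\theta_i$ is
$$T\langle\Omega Z,(\partial_i\Phi_\theta)\mathcal X\rangle.$$
By Lemma 10, $U'\Omega ZV$ is a function of $S$ with squared Frobenius norm $DI_T$. Lemma 8 shows that the score has mean zero and second moment $T\{h_1\mathcal I+o(1)\}$, uniformly in $i$ and $\theta$.

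Give the coordinates independent priors with density proportional to $\cos^2(\pi\sqrt T\theta_i/(2M))$. Each has Fisher information $\pi^2T/M^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of each coordinate below by the reciprocal of the prior information plus the mean sample information. Summing over coordinates, every $\hat\theta$ satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{\eta^2\{1-o(1)\}}{h_1\mathcal I+\pi^2/M^2}. \tag{22}$$

*The loss.* Decompose $\Delta\in\mathcal T$ orthogonally as $\Delta^{(1)}+\Delta^{(2)}$, with $\Delta^{(1)}\in\mathcal T_1$. On the event (12), which concerns $Q$ only,
$$\ell(\Delta^{(1)},\Delta^{(2)})=o(1)\|\Delta^{(1)}\|_F\|\Delta^{(2)}\|_F.$$
Since $\ell(\Delta^{(2)},\Delta^{(2)})\ge c\|\Delta^{(2)}\|_F^2$, it follows that
$$\ell(\Delta,\Delta)\ge\{h_1h_{-1}-o(1)\}\|\Delta^{(1)}\|_{\Phi_0}^2. \tag{23}$$

Given an estimator $\hat\Phi$, fix a large constant $M'$. Put $\hat\theta_i=\langle\hat\Phi-\Phi_0,\Delta_i\rangle_{\Phi_0}$ if $\|\hat\Phi-\Phi_0\|_F\le M'\eta$, and $\hat\theta=0$ otherwise. In the first case, Lemma 6 and (23) give
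$$\eta^2L(\hat\Phi)\ge h_1h_{-1}\|\hat\theta-\theta\|^2-o(\eta^2).$$
In the second case the left side is at least $c(M'-2M)^2\eta^2$, so the same inequality holds when $M'$ is large.

We always have $\|\hat\theta-\theta\|\le C\eta$, so the exceptional event contributes $o(\eta^2)$. By (22), the Bayes risk is at least
$$\frac{h_1h_{-1}}{h_1\mathcal I+\pi^2/M^2}-o(1).$$
Letting $M\to\infty$ completes the proof. ∎

## A.4 Proofs of Theorems 3 and 4

Write $\mathcal T=\mathcal T_\Phi$ and $\hat{\mathcal T}=\mathcal T_{\hat\Phi_0}$. For $\Delta\in\mathcal T$, let $\tilde\Delta$ be its orthogonal projection onto $\hat{\mathcal T}$. Define $\bar\Delta\in\mathcal T$ by
$$\operatorname{tr}(\bar\Delta\Gamma\Delta')=\langle Z,\Delta\mathcal X\rangle\quad\text{for all }\Delta\in\mathcal T.$$

**Lemma 11.** *Let $\Phi\in\Theta_\kappa$, and let $\Sigma\in\mathcal S_C$ be fixed. With high probability,*
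$$\|\hat\Phi_0-\Phi\|_F\le C\eta,\qquad\|\hat\Phi_0-\Phi-\bar\Delta\|_F=o(\eta),$$
*and $\|\Delta\mathcal X\|_F\ge c\|\Delta\|_F$ for all $\Delta\in\hat{\mathcal T}$. Moreover, $\mathbb E\chi(\bar\Delta)^2\le C/T=o(\eta^2)$.*

*Proof.* We have $\mathbb EZ\mathcal X'=0$ and $\|\mathbb E\mathcal X\mathcal X'-\Gamma\|\le C/T$. By Lemma 7, with high probability,
$$|Z\mathcal X'|_\otimes+|\mathcal X\mathcal X'-\mathbb E\mathcal X\mathcal X'|_\otimes\le C\eta,$$
and $\langle\Delta_1\mathcal X,\Delta\mathcal X\rangle=\operatorname{tr}(\Delta_1\Gamma\Delta')+o(1)$ for unit $\Delta_1,\Delta\in\mathcal T$.

Put $F=\hat\Phi_0-\Phi$. Then $F'F$ is a sum of four Kronecker products, and $\|F'F\|_F\le3\kappa\|F\|_F$. By (5) and the minimizing property of the LSE,
$$c\|F\|_F^2-C\eta\|F\|_F\le\|F\mathcal X\|_F^2\le2\langle F,Z\mathcal X'\rangle\le C\eta\|F\|_F.$$
So $\|F\|_F\le C\eta$. By Lemma 6, the norm constraint is inactive and the two tangent projections differ by $o(1)$. Since $\|\mathcal X\|\le C$, the lower bound for $\|\Delta\mathcal X\|_F$ passes from $\mathcal T$ to $\hat{\mathcal T}$.

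For unit $\Delta\in\mathcal T$, the difference $\tilde\Delta-\Delta$ is a sum of four Kronecker products and has norm $o(1)$. The gradient condition and (5) give
$$0=\langle Z-F\mathcal X,\tilde\Delta\mathcal X\rangle=\langle Z,\Delta\mathcal X\rangle-\operatorname{tr}\{(\mathcal P_\Phi F)\Gamma\Delta'\}+o(\eta).$$
Hence $F=\bar\Delta+o(\eta)$.

Finally, $\langle Z,\Delta\mathcal X\rangle=T^{-1}\sum_te_t'\Delta x_{t-1}$ is a sum of martingale differences, with second moment at most $C\|\Delta\|_F^2/T$. The second moment operator of $\bar\Delta$ therefore has norm at most $C/T$. Since $\chi^2$ has bounded trace, the last assertion follows. ∎

We treat Theorem 3 and the first part of Theorem 4 together.

**Step 1: change of coordinates.** Put $F=K$ for Theorem 3 and $F=\Sigma^{1/2}$ for Theorem 4. Write
$$Z^\circ=F^{-1}Z,\qquad\mathcal X^\circ=F^{-1}\mathcal X,\qquad R^\circ=F^{-1}R,\qquad\Delta^\circ=F^{-1}\Delta F.$$
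The transformed process has coefficient $\Phi^\circ$. Its error covariance is $Q\Lambda Q'$ in the first case and $I$ in the second, where we take $\Lambda=I$.

The loss and $\chi$ are unchanged, and $\mathcal T^\circ$ is flat. So Lemmas 8 and 9 apply to the transformed process. From now on $\mathcal G$ and $\dot\Psi$ refer to $Z^\circ$. Lemma 11 applies conditionally on $\Sigma$.

By Lemma 8, $\langle\Psi(Z^\circ),\Delta^\circ\mathcal X^\circ\rangle$ has mean zero on $\mathcal G$. Lemma 7 and (5) then give, with high probability,
$$|\langle\Psi(Z^\circ),\Delta^\circ\mathcal X^\circ\rangle|\le C\eta\|\Delta\|_F \tag{24}$$
for all sums $\Delta$ of at most four Kronecker products.

**Step 2: the separable factor.** Under Condition H, $\mathbb EZZ'=D^{-1}(\operatorname{tr}\Lambda)K^2$. Lemma 7 and the bound $\|RR'-ZZ'\|_F\le C\eta$ give $|RR'-\mathbb EZZ'|_\otimes\le C\eta$. Testing against $I\otimes M$ and $M\otimes I$, we obtain
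$$\|\hat\Sigma_r-c_rK_r^2\|_F\le C\eta/\sqrt n,\qquad\|\hat\Sigma_c-c_cK_c^2\|_F\le C\eta/\sqrt m.$$
Here $c_r,c_c$ are scalars, and both target matrices have eigenvalues bounded away from zero and infinity.

Both errors are $o(1)$, and the inverse square root is Lipschitz in Frobenius norm on such matrices. After rescaling $\hat K$, we therefore have $\hat K^{-1}K=I+N$, a Kronecker product with $\|N\|_F\le C\eta$. By Lemma 6, $\|N\|=o(1)$, and $N$ lies within $o(1)$ of the flat space $\mathcal T_I$. For Theorem 4, put $N=0$.

In both cases, Lemmas 6 and 11 give
$$(I+N)R^\circ=Z^\circ+NZ^\circ-\bar\Delta^\circ\mathcal X^\circ+o(\eta) \tag{25}$$
in Frobenius norm. The difference between the left side and $Z^\circ$ has spectral norm $o(1)$ and Frobenius norm $O(\eta)$.

In Theorem 3 the left side of (25) is $\hat R$. The normalized moments of $Z^\circ Z^{\circ\prime}$ concentrate by Lemma 7, with $L_0=C/\sqrt D$. Hence $\hat\mu_j=\int x^jd\mu+o(1)$ with high probability.

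The limiting Hankel matrix is invertible, because $x\,d\mu$ has infinite support. So the coefficients of $\hat f$ converge to those of the maximizer $f_k$ of $2b-a$. This maximizer satisfies $a(f_k)=b(f_k)=\mathcal I_k\ge1/h_1$.

**Step 3: linearization.** Take $f=f_k$ for Theorem 3 and $f(x)=1/x$ for Theorem 4. Write $a=a(f)$ and $b=b(f)$.

For a perturbation $M$ of small spectral norm, the first-order Taylor remainder of $\Psi$ has Frobenius norm $O(\|M\|\,\|M\|_F)$. Thus (25) gives
$$\Psi((I+N)R^\circ)=\Psi(Z^\circ)+\dot\Psi[NZ^\circ]-\dot\Psi[\bar\Delta^\circ\mathcal X^\circ]+o(\eta).$$
Let $\Delta\in\mathcal T$ have unit norm. The matrix $F(I+N)F^{-1}\tilde\Delta-\Delta$ is a sum of at most four Kronecker products and has norm $o(1)$. By (24), (10) and (13),
$$\langle\Psi((I+N)R^\circ),(I+N)\tilde\Delta^\circ\mathcal X^\circ\rangle=\langle\Psi(Z^\circ),\Delta^\circ\mathcal X^\circ\rangle-bh_1\langle\bar\Delta^\circ,\Delta^\circ\rangle_{\Phi^\circ}+o(\eta)+O(\chi(\bar\Delta)). \tag{26}$$
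The same expansion holds for each monomial, and each of its terms is $O(\eta)$. Replacing $f_k$ by $\hat f$ on the left therefore changes it by $o(\eta)$.

Define $\xi\in\mathcal T^\circ$ by
$$\langle\xi,\Delta^\circ\rangle_{\Phi^\circ}=\frac{\langle\Psi(Z^\circ),\Delta^\circ\mathcal X^\circ\rangle1_{\mathcal G}}{bh_1},\qquad\Delta\in\mathcal T.$$
By (24), $\|\xi\|_F\le C\eta$ with high probability. By (9), the second moment operator of $\xi$ has norm $O(1/T)$. Summing (9) over an orthonormal basis, and using the bounded trace of $\chi^2$, we obtain
$$\mathbb E\|\xi\|_{\Phi^\circ}^2=\eta^2\Big\{\frac{a}{b^2h_1}+o(1)\Big\},\qquad\mathbb E\chi(\xi)^2\le C/T=o(\eta^2). \tag{27}$$

**Step 4: the normal equations.** For Theorem 3, the normal equations of (3) are
$$\langle(I+N)\hat\Delta^\circ\mathcal X^\circ,(I+N)\tilde\Delta^\circ\mathcal X^\circ\rangle=\hat b(\hat f)^{-1}\langle\hat f(\hat R\hat R')\hat R,(I+N)\tilde\Delta^\circ\mathcal X^\circ\rangle.$$
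For Theorem 4, they are
$$\langle(R^\circ R^{\circ\prime})^{-1}\hat\Delta^\circ\mathcal X^\circ,\tilde\Delta^\circ\mathcal X^\circ\rangle=\frac{T}{T-D}\langle\Psi(R^\circ),\tilde\Delta^\circ\mathcal X^\circ\rangle.$$
Put $\gamma=h_1$ in the first case and $\gamma=1/(1-y)$ in the second. By (26), each right side equals
$$\gamma\langle\xi-\bar\Delta^\circ,\Delta^\circ\rangle_{\Phi^\circ}+o(\eta)+O(\chi(\bar\Delta)).$$

On the left, replace $\hat\Delta$ by the projection of $F\xi F^{-1}-\bar\Delta$ onto $\hat{\mathcal T}$. Apply (11), with the function $1$ in the first case and $1/x$ in the second. This gives the same expression, with a further error $O(\chi(\xi))$.

The left sides are uniformly positive definite forms on $\hat{\mathcal T}$ by Lemma 11, and $\Delta\mapsto\tilde\Delta$ is a near isometry onto $\hat{\mathcal T}$. Therefore
$$\|\hat\Delta^\circ-\xi+\bar\Delta^\circ\|_F\le o(\eta)+C\{\chi(\bar\Delta)+\chi(\xi)\}.$$
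In particular $\|\hat\Delta\|_F\le C\eta$. By Lemma 6, the safeguard is inactive and the returned estimator is $\hat\Phi=\hat\Phi_0+\hat\Delta+o(1)$. Thus, with high probability,
$$\|(\hat\Phi-\Phi)^\circ-\xi\|_F\le o(\eta)+C\{\chi(\bar\Delta)+\chi(\xi)\}. \tag{28}$$

**Step 5: the risk.** The right side of (28) has second moment $o(\eta^2)$. The loss and $\|\xi\|_F$ are bounded by powers of $D$, so the exceptional events are negligible. By (12), (27), (28) and the Cauchy–Schwarz inequality,
$$\mathbb E\,L(\hat\Phi)\to h_1h_{-1}\cdot\frac{a}{b^2h_1}=\frac{h_{-1}a}{b^2}.$$
For $\hat\Phi^{(k)}$ this is $h_{-1}/\mathcal I_k$. For $\hat\Phi^G$ we have $h_{-1}=b=1$ and $a=1/(1-y)$, which proves the first part of Theorem 4.

When $K=I$, the LSE solves the first normal equation with $f=1$, $N=0$ and $\hat\Delta=0$. The same argument gives its risk as $h_1h_{-1}$, since $a(1)=h_1$ and $b(1)=1$. These values also give $\mathcal I_0=1/h_1$.

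By (17) and (18),
$$\mathcal I-\mathcal I_k=\min_{\deg f\le k}\int x(f-w)^2g\,dx.$$
The weights $xg(x)$ are uniformly bounded and supported in a fixed interval. By Lemma 10, $w$ agrees with a monotone function bounded by $\kappa$. Such functions form a compact subset of $L^2$ of that interval, so polynomial approximation is uniform over them. This completes the proof of Theorem 3.

For the second part of Theorem 4, the upper bound follows from the first part. For the lower bound, fix $H$ and take $K=I$ and $\Phi_0=(r/2)I$. For large $\kappa$, every $Q\Lambda Q'$ lies in $\mathcal S_\kappa$. By Lemma 6, each $\mathcal N_M$ is eventually contained in $\Theta_\kappa$. Since a supremum over $Q$ dominates an average, Theorem 2 gives $\liminf_T\mathcal R_\kappa\ge\Pi(y,H)$. Now apply the third part of Proposition 1. ∎

## A.5 Proof of Corollary 5

Here $h_{-1}=1$ and $h_1=1/(1-z)$. The integral $s$ in (14) is the Stieltjes transform of the standard Marchenko–Pastur law at $-v$. It therefore satisfies
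$$-zvs^2+(z-1-v)s+1=0.$$
Substituting $s=(xv+1)/(yv)$ gives
$$x(y+zx)v^2+\{(y+2z-yz)x+y(1-y)\}v+y+z-yz=0.$$
Where $g>0$, the roots are $v$ and $\bar v$. Their sum and (16) give
$$w(x)=\frac{y+z}{y+zx}.$$
Extend $w$ to $[0,\infty)$ by this formula. From $(y+zx)w=y+z$ and $\int xw\,d\mu=1$, we obtain $\int w\,d\mu=1$. Also
$$\frac{xw(x)-uw(u)}{x-u}=\frac{y}{y+z}\,w(x)w(u).$$
By (4), (17) and (18),
$$\mathcal I=b(w)=1-y+\frac{y^2}{y+z}=1-\frac{yz}{y+z}.\qquad ∎$$
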